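# The Wasserstein order sets the error rate of robust linear regression beyond Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust linear regression of order $2\le p\le\infty$ interpolates between square-root Lasso and adversarial training. For Gaussian noise, Stefansson, Vävinggren and Ribeiro (2026) proved in-sample error rates $n^{-1/2}$ and $n^{-1}$ at every order, and asked whether the order can substantially affect the error. We determine how far these rates extend to mean-zero noise with a bounded $\nu$-th moment, $2\le\nu\le\infty$. They hold uniformly over this class only for $p=2$. For every $p>2$ we find both worst-case rates in high dimension, up to constants. Under finite variance, the slow rate is $(\log d/n)^{1/\min(p,3)}$ and the fast rate is $(\log d/n)^{2/\min(p,4)}$. Even under bounded noise, adversarial training has exponents $2/5$ and $2/3$. The fast-rate lower bound holds on every bounded, nearly isometric design with an intercept. It also holds for all radii simultaneously, so no tuning rule avoids it.

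## 1 Introduction

Given samples $(x_i,y_i)_{i=1}^n$ with empirical distribution $\mathbb P_n$, Wasserstein distributionally robust optimization (DRO) estimates a linear predictor by

$$
\widehat\beta\in\arg\min_\beta V_\delta(\beta),\qquad 
V_\delta(\beta)=\sup_{W_p(\mathbb Q,\mathbb P_n)\le\delta}\mathbb E_{\mathbb Q}(x^\top\beta-y)^2 . \tag{1}
$$

We measure input perturbations in the $\ell_\infty$-norm and keep the responses fixed. Then $p=2$ gives square-root Lasso and $p=\infty$ gives adversarial training.

Stefansson et al. (2026) showed that under Gaussian noise the whole family shares the guarantees of its endpoints. A radius of order $\sqrt{\log d/n}$ gives a slow rate $O(n^{-1/2})$ in general, and a fast rate $O(n^{-1})$ under sparsity and a restricted eigenvalue condition. This radius is *pivotal*: it does not involve the noise level. They conclude by asking for cases in which different orders lead to substantially different errors.

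We answer this question by changing only the noise distribution. The radius plays two roles: it penalizes $\beta$, and for $p>2$ it also deforms the square loss. If most of the noise variance sits on a few samples, a large radius is needed to prevent overfitting. If the remaining noise is skewed, that radius biases the fit. This conflict determines the worst-case fast rate.

**Contributions.**

- We bound the error for radii far below the threshold required by earlier analyses, and construct a six-point noise law that gives matching lower bounds (Section 4).
- We show that for every $p>2$, the Gaussian choice of radius is inconsistent for some fixed bounded noise law (Corollary 1).
- We find the exact slow rate for the best deterministic radius, and the exact fast rate for the best radius chosen with knowledge of the data and the true parameter (Section 5).

For $d\ge n^2$ and fixed sparsity and signal size, the error is of order $(\log d/n)^e$ with the following exponents. The first two rows are upper bounds, shown for comparison.

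| Noise | Order | Slow-rate exponent | Fast-rate exponent |
|---|---|---|---|
| Gaussian (Stefansson et al.) | $p\ge2$ | $1/2$ | $1$ |
| Finite variance | $p=2$ | $1/2$ | $1$ |
| Finite variance | $p>2$ | $1/\min(p,3)$ | $2/\min(p,4)$ |
| Bounded | $2<p<\infty$ | $(2p-2)/(5p-6)$ | $(2p-2)/(3p-4)$ |
| Bounded | $p=\infty$ | $2/5$ | $2/3$ |

Sections 2 and 3 discuss earlier work and fix the setting. Sections 4 and 5 state the results, and Section 6 concludes. Full proofs are in the appendix.

## 2 Related work

**Error bounds and pivotal tuning.** Belloni et al. (2011) introduced square-root Lasso and also treated non-Gaussian noise. For adversarial training, the slow rate is due to Ribeiro et al. (2023) and the fast rate to Xie and Huo (2024b). The closest work is Stefansson et al. (2026, Theorems 2 and 3), whose deterministic bounds require

$$\delta>\bar\delta=\frac{2\|X^\top\varepsilon\|_\infty}{n^{1/p}\|\varepsilon\|_q},\qquad \frac1p+\frac1q=1.$$

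This threshold is $O(\sqrt{\log d/n})$ for Gaussian noise, but it is of order $n^{-1/p}$ for a noise vector with one nonzero entry. Our upper bounds follow the basic-inequality approach of these papers and also cover $\delta<\bar\delta$.

**Bias under skewed noise.** A bias term involving the sign of the noise appears in the fixed-dimensional limit law of Xie and Huo (2024a, Theorem 3.5). A related bias is familiar from Huber regression (Fan et al., 2017; Sun et al., 2020), where the loss and the penalty have separate tuning parameters. In (1), one parameter controls both.

**Lower bounds.** Dalalyan et al. (2017) and Zhang et al. (2017) showed that penalized least squares can be limited to the slow rate under every tuning. Their examples use highly correlated designs, whereas ours are nearly isometric on sparse vectors. For Wasserstein DRO, Aolaritei et al. (2022) compute high-dimensional asymptotics at $p\in\{1,2\}$. Nietert and Kuhn (2026) prove lower bounds for a different criterion, regret under Wasserstein perturbations of the distribution. We know of no earlier matching in-sample error bounds for (1) whose exponents depend on $p$.

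## 3 Background

**Notation.** On $\mathbb R^n$ we use the normalized quantities

$$|u|_k=\Big(\frac1n\sum_i|u_i|^k\Big)^{1/k},\qquad \langle u,v\rangle=\frac{u^\top v}n,\qquad \bar u=\langle u,\mathbf 1\rangle .$$

Thus $|u|_q\le|u|_2\le|u|_p$. Double bars denote the usual unnormalized norms.

**Robust risk.** Theorem 1 of Stefansson et al. (2026), after rescaling the perturbations and absorbing their signs, states that

$$
V_\delta(\beta)=\max_{|z|_p\le1}|r+bz|_2^2,\qquad r=y-X\beta,\quad b=\delta\|\beta\|_1 . \tag{2}
$$

Expanding the square gives

$$
|r|_2^2+\max\{2b|r|_q,\;b^2\}\le V_\delta(\beta)\le|r|_2^2+2b|r|_q+b^2 . \tag{3}
$$

The upper bound is Hölder's inequality. For the lower bound, take $z$ dual to $r$, or take $z\in\{-1,1\}^n$ with the signs of $r$.

**Model.** Let $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times d}$ is fixed, $d\ge2$, and the entries of $X$ are bounded in absolute value by $M\ge1$. The $\varepsilon_i$ are i.i.d. with law in

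$$\mathcal P_\nu(\sigma)=\{\text{laws with }\mathbb E\varepsilon_1=0\text{ and }\|\varepsilon_1\|_{L^\nu}\le\sigma\},\qquad 2\le\nu\le\infty .$$

Write $\widehat\Delta=\widehat\beta-\beta^*$ and $E=|X\widehat\Delta|_2$. The in-sample error is $E^2=\frac1n\|X\widehat\Delta\|_2^2$. All statements apply to every minimizer $\widehat\beta$.

With $R$ a bound on $\|\beta^*\|_1$, set

$$
\tau=\frac{\log d}{n},\qquad \rho=\frac{R^2\tau}{\sigma^2},\qquad \theta=1-\frac2p,\qquad a=1+\frac{1-2/\nu}{1-2/p}.
$$

Unless stated otherwise, $2<p\le\infty$. We fix a failure probability $\gamma\in(0,1)$. Constants $c,C>0$ may change between occurrences and depend only on $(p,\nu,M,\gamma)$, and on $\kappa$ where it appears.

**Designs.** We say that $X$ satisfies the restricted eigenvalue condition $\mathrm{RE}(s,3)$ with constant $\kappa$ if $|Xv|_2\ge\kappa\|v\|_2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some $|S|\le s$. Our lower bounds hold on every design of the following more favorable kind.

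**Definition 1.** The design $X$ is *regular* if its first column is $\mathbf 1$ and

$$
\big||Xv|_2-\|v\|_2\big|\le M\sqrt\tau\,\|v\|_1\qquad\text{for all }v\in\mathbb R^d. \tag{4}
$$

A regular design satisfies $\mathrm{RE}(s,3)$ with $\kappa=1/2$ when $M\sqrt{s\tau}\le1/8$. Orthogonal $\pm1$ designs with an intercept are regular. If the entries outside the intercept column are i.i.d. and bounded, with mean zero and variance one, then $X$ is regular with probability at least $1-1/d$, for an $M$ depending only on their law. This is the matrix deviation inequality of Liaw et al. (2017, Theorem 1.4) applied to the $\ell_1$-ball.

## 4 Small and large ambiguity balls

Both results in this section are indexed by $\alpha\in[\tau,1]$, the fraction of samples that carry large noise. Put

$$L=\alpha^{-\theta}.$$

This is the ratio $|u|_2^2/|u|_q^2$ for a vector that equals $\pm1$ on a fraction $\alpha$ of the samples and vanishes elsewhere.

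**Proposition 1 (Upper bound).** *Let $d\ge C$, $\|\beta^*\|_1\le R$ and $\delta=C_1\sqrt{\tau L}$, where $C_1$ is a sufficiently large constant. Define*

$$
A_\alpha^2=\begin{cases}\sigma^2L^{-a}\min\{1,Ld/n\},&\alpha>\tau,\\ \sigma^2\tau,&\alpha=\tau.\end{cases}
$$

*For every law in $\mathcal P_\nu(\sigma)$, with probability at least $1-\gamma$,*

$$E^2\le C\,(A_\alpha^2+\delta^2R^2+\sigma\delta R).$$

*If $\beta^*$ is $s$-sparse and $X$ satisfies $\mathrm{RE}(s,3)$, then on the same event*

$$E^2\le C\,(A_\alpha^2+\delta^2R^2+\sigma^2\delta^2s/\kappa^2).$$

*The case $\alpha=\tau$ also holds for $p=2$, where $L=1$.*

At $p=2$, this gives the usual slow and fast rates throughout $\mathcal P_2(\sigma)$. At $p>2$, enlarging the radius reduces $A_\alpha$ but increases the other terms.

To show that this trade-off is real, consider the noise

$$
\varepsilon_i=w\Big(1-\frac{B_i}{\pi}+\alpha^{-1/q}\xi_i\Big),\qquad 
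w=\frac\pi2\,\sigma\alpha^{1/q-1/\nu}=\frac\pi2\,\sigma L^{-a/2}. \tag{5}
$$

Here $\pi\in(0,1/4]$ is a small constant depending on $p$ and $\gamma$, and $B_i$ is Bernoulli($\pi$). The variable $\xi_i$ equals $\pm1$ with probability $\alpha/2$ each and is zero otherwise. All these variables are independent. The law has at most six atoms and mean zero. It belongs to $\mathcal P_\nu(\sigma)$ because

$$\|\varepsilon_i\|_{L^\nu}\le w\,(\pi^{-1}+\alpha^{1/\nu-1/q})\le\sigma .$$

**Proposition 2 (Lower bound along the whole path).** *There are constants $\pi,c_0,c_1,c>0$ such that the following holds. Let $X$ be regular, and let $\beta^*$ be $s$-sparse with $\|\beta^*\|_1=R\ge\sigma\sqrt s$ and $|\beta_1^*|\ge\sigma$. Assume*

$$\rho\le c_0,\qquad \tau/c_0\le\alpha\le c_0 .$$

*Choose an integer $1\le m\le\min\{c_0d,1/\tau\}$, and set $\ell=\log\lfloor d/m\rfloor$ and $\delta_*=c_1\sqrt{L\ell/n}$. Use the noise (5) if $\beta_1^*<0$, and its negative otherwise. Then, with probability at least $1-\gamma$, simultaneously for all $\delta\ge0$,*

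$$
E^2\ge c\begin{cases}\sigma^2L^{-a}\min\{1,Lm\ell/n\},&\delta\le\delta_*,\\[2pt]
\min\{\sigma^2L^{-a},\ \delta_*^2R^2\},&\delta\ge\delta_*.\end{cases}
$$

*Sketch of proof.* Most noise entries equal $w$, so if $E$ is much smaller than $w$, most residuals are positive. For $p>2$ this forces the worst-case perturbation $z$ in (2) to have a mean bounded away from zero. Optimality in the intercept direction then gives $\delta R\le C(E+|\bar\varepsilon|)$, which rules out large radii. The spikes $\xi_i$ create correlations of size $w\sqrt{L\ell/n}$ with many columns, while the effective penalty is only of size $\delta w$. This rules out small radii. See Appendix A.2.

**Corollary 1 (The Gaussian radius can be inconsistent).** *Fix $K>0$ and $R\ge\sigma$, and let $d=n^2$ and $\beta^*=Re_1$. There are $c_K>0$ and a law in $\mathcal P_\infty(\sigma)$, both independent of $n$, with the following property. For all large $n$ and every regular design, with probability at least $1-\gamma$,*

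$$E^2\ge c_K\sigma^2\qquad\text{for all }\delta\le K\sqrt{\log d/n}.$$

So for $p>2$, the Gaussian radius adapts to the scale of the noise but not to its shape.

## 5 Error rates

### 5.1 Slow rate

**Theorem 1.** *Let $d\ge n^2$, $R\ge\sigma$ and $\rho\le c$. Define*

$$\psi_{\rm slow}=\min\big\{\sigma^2\rho^{\,a/(2a+1)},\ \sigma R\,\tau^{1/p}\big\}.$$

1. *There is a deterministic radius such that, for every $X$, every $\|\beta^*\|_1\le R$ and every law in $\mathcal P_\nu(\sigma)$, we have $E^2\le C\psi_{\rm slow}$ with probability at least $1-\gamma$.*
2. *For every regular $X$ and every deterministic radius, there are $\beta^*$ with $\|\beta^*\|_1=R$ and a law in $\mathcal P_\nu(\sigma)$ such that $E^2\ge c\psi_{\rm slow}$ with probability at least $1-\gamma$.*

The radius in part 2 may depend on $X$, $R$, $\sigma$ and $\nu$. A radius that also depends on the noise vector recovers the usual rate $\sigma R\sqrt\tau$ (Remark 1). Theorem 1 therefore gives the exact cost of fixing the radius in advance.

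### 5.2 Fast rate under the restricted eigenvalue condition

For the fast rate, even knowledge of the noise vector does not help.

**Theorem 2.** *Let $d\ge n^2$, $R\ge\sigma\sqrt s$ and $\rho\le c$. Define*

$$\psi_{\rm fast}=\min\big\{\sigma^2\rho^{\,a/(a+1)},\ R^2\tau^{2/p}\big\}.$$

1. *There is a deterministic radius such that, for every $X$ satisfying $\mathrm{RE}(s,3)$, every $s$-sparse $\beta^*$ with $\|\beta^*\|_1\le R$ and every law in $\mathcal P_\nu(\sigma)$, we have $E^2\le C\psi_{\rm fast}$ with probability at least $1-\gamma$.*
2. *For every regular $X$ and every $s$-sparse $\beta^*$ with $\|\beta^*\|_1=R$ and $|\beta_1^*|\ge\sigma$, there is a law in $\mathcal P_\nu(\sigma)$ such that, with probability at least $1-\gamma$,*

$$\inf_{\delta\ge0}\ \inf_{\widehat\beta\in\arg\min V_\delta}\ \frac1n\|X(\widehat\beta-\beta^*)\|_2^2\ \ge\ c\,\psi_{\rm fast}.$$

Take $R$ of order $\sigma\sqrt s$. Square-root Lasso has error $O(\sigma^2s\log d/n)$ on these instances, by Proposition 1. Under finite variance, every order $p\ge4$ instead has worst-case error of order

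$$\sigma^2\sqrt{s\log d/n},$$

whether the radius is chosen in advance, by cross-validation or by an oracle.

The radii in the upper bounds of Theorems 1 and 2 use the ratio $R/\sigma$. If this ratio is fixed, replacing it by $1$ changes only the constants. The exponents in the table are therefore attained without knowing $\sigma$.

### 5.3 Lower dimensions

**Theorem 3.** *Let $R\ge\sigma\sqrt s$, $\rho\le c$ and $d\ge C(R/\sigma)^2\log d$. Define*

$$
L_*=\min\Big\{\rho^{-1/(a+1)},\ \tau^{-\theta},\ \Big(\frac{\sigma^2d}{R^2\log d}\Big)^{1/a}\Big\}. \tag{6}
$$

*Then part 1 of Theorem 2 holds with upper bound $CR^2L_*\log d/n$, and part 2 holds with lower bound $cR^2L_*/n$.*

If $d$ is fixed and $n\to\infty$, the last entry of (6) is eventually the smallest, and the noise law no longer depends on $n$. The error is then $O(1/n)$, but its constant grows like $d^{1/a}$ up to logarithms. Under finite variance, the lower bound is $c\sigma^2d/(n\log d)$. In this worst case, no order $p>2$ improves on ordinary least squares by more than a factor of order $\log d$, even when $s=1$.

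## 6 Conclusion

Among the orders $2\le p\le\infty$, only square-root Lasso keeps the Gaussian rates uniformly over a moment class. For the other orders, the slow and fast exponents are

$$\max\Big\{\frac1p,\frac a{2a+1}\Big\}\qquad\text{and}\qquad\max\Big\{\frac2p,\frac a{a+1}\Big\}.$$

These are worst-case rates. The noise laws in Theorems 1 and 2 vary with $n$, and the constants are not uniform as $p\downarrow2$. We leave open the factor $\log d$ in Theorem 3, and the fast rate of an oracle radius under symmetric noise.

---

# Appendix

Throughout, we write

$$r=\varepsilon-X\widehat\Delta,\qquad b=\delta\|\widehat\beta\|_1,\qquad b^*=\delta\|\beta^*\|_1,\qquad Q=|\varepsilon|_q,$$

and $S$ is the support of $\beta^*$. Each proof uses at most ten random events, and we choose constants so that each fails with probability at most $\gamma/10$.

For a vector $u$ with i.i.d. square-integrable entries, symmetrization and the maximal inequality for Rademacher sums give

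$$
\mathbb E\,\frac{\|X^\top(u-\mathbb Eu)\|_\infty}{n}\le2M\sqrt{\frac{2\log(2d)}n}\,\|u_1\|_{L^2}. \tag{A.1}
$$

## A Small and large ambiguity balls: Proofs

### A.1 Proof of Proposition 1

We first prove a deterministic bound with a slack parameter $A$.

**Lemma 1.** *Let $2\le p\le\infty$ and $A\ge0$. Suppose that*

$$
\langle\varepsilon,Xv\rangle\le\delta(Q/4+A)\|v\|_1+A|Xv|_2\qquad\text{for all }v. \tag{A.2}
$$

*Then $E^2\le C(A^2+b^{*2}+Qb^*)$. If $\beta^*$ is $s$-sparse and $X$ satisfies $\mathrm{RE}(s,3)$, then also $E^2\le C(A^2+b^{*2}+\delta^2Q^2s/\kappa^2)$. Here $C$ is absolute.*

*Proof.* Combine $V_\delta(\widehat\beta)\le V_\delta(\beta^*)$ with (3), (A.2) and $|r|_q\ge Q-E$ to get

$$
E^2+\max\{2b(Q-E),b^2\}\le\delta(Q/2+2A)\|\widehat\Delta\|_1+2AE+2Qb^*+b^{*2}. \tag{A.3}
$$

Bound the maximum below by the average of its entries. Since $\delta\|\widehat\Delta\|_1\le b+b^*$ and $E^2-bE+b^2/2\ge(E^2+b^2)/6$,

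$$
\frac{E^2+b^2}6\le\frac Q2(5b^*-b)+2A(E+b+b^*)+b^{*2}.
$$

Young's inequality gives the first claim. It also gives the second claim when $b\ge5b^*$.

If $b<5b^*$, use the first entry of the maximum in (A.3):

$$
E^2\le\frac{\delta Q}2\Big(\|\widehat\Delta\|_1+4\|\beta^*\|_1-4\|\widehat\beta\|_1\Big)+12Ab^*+(2A+10b^*)E+b^{*2}.
$$

The bracket is at most $5\|\widehat\Delta_S\|_1-3\|\widehat\Delta_{S^c}\|_1$. If it is positive, the RE condition applies to $\widehat\Delta$ and bounds it by $5\sqrt s\,E/\kappa$. Young's inequality finishes the proof. ∎

**Remark 1.** Let $\lambda=\|X^\top\varepsilon\|_\infty/n>0$. The radius $\delta=\min\{4\lambda/Q,\sqrt{\lambda/R}\}$ satisfies (A.2) with $A=\sqrt{\lambda R}$, so $E^2\le C\lambda R$. By (A.1), this is at most $C\sigma R\sqrt\tau$ with probability at least $1-\gamma$.

*Proof of Proposition 1.* Markov's inequality gives $Q\le|\varepsilon|_2\le C\sigma$. By Lemma 1, it suffices to verify (A.2) with $A=CA_\alpha$.

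Choose a quantile $T\ge0$ such that

$$\mathbb P(|\varepsilon_1|>T)\le\alpha\le\mathbb P(|\varepsilon_1|\ge T).$$

Let $g_i$ be $\varepsilon_i$ clipped to $[-T,T]$, let $f_i=\varepsilon_i-g_i$, and let $\mu=\mathbb Eg_1=-\mathbb Ef_1$. Then $\varepsilon=(g-\mu\mathbf 1)+(f+\mu\mathbf 1)$, and both parts are centered.

**The clipped part.** We claim that

$$
\|X^\top(g-\mu\mathbf 1)\|_\infty/n\le\delta Q/8. \tag{A.4}
$$

This is trivial if $T=0$. Otherwise let $\omega=\|g_1\|_{L^q}$, so that $\omega^q\ge\alpha T^q$. Since $2/q-1=\theta$,

$$\mathbb Eg_1^2\le T^{2-q}\omega^q\le L\omega^2 .$$

The variables $|g_i/T|^q$ lie in $[0,1]$ and have mean at least $\alpha$. By Chernoff's bound, $Q\ge|g|_q\ge\omega/2$ except with probability $e^{-n\alpha/8}\le d^{-1/8}$. By (A.1) and Markov's inequality, the left side of (A.4) is at most $C\sqrt{\tau L}\,\omega$. This proves (A.4) when $C_1$ is large enough.

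**The remainder when $\alpha>\tau$.** Hölder's inequality gives

$$\mathbb Ef_1^2\le\sigma^2\alpha^{1-2/\nu}=\sigma^2L^{1-a}.$$

Let $P$ be the orthogonal projection onto the column space of $X$. Then $\mathbb E|P(f+\mu\mathbf 1)|_2^2\le\sigma^2L^{1-a}d/n$. Together with (A.1) and Markov's inequality, this yields

$$
\frac{\|X^\top(f+\mu\mathbf 1)\|_\infty}n\le C\delta\sigma L^{-a/2},\qquad
|P(f+\mu\mathbf 1)|_2\le C\sigma L^{-a/2}\sqrt{Ld/n}.
$$

Use the first bound if $Ld\ge n$ and the second otherwise. With (A.4), this gives (A.2).

**The remainder when $\alpha=\tau$.** Here $\delta=C_1\tau^{1/p}$. By Markov's inequality, $f$ has at most $C\tau n$ nonzero entries. Hence, for $C_1$ large enough,

$$\|X^\top f\|_\infty/n\le M|f|_1\le M(C\tau)^{1/p}|f|_q\le\delta Q/8 .$$

Cauchy–Schwarz gives $|\mu|\le\sigma\sqrt\tau$, so $\langle\mu\mathbf 1,Xv\rangle\le\sigma\sqrt\tau\,|Xv|_2$. Again (A.2) follows. Neither this case nor (A.4) uses $p>2$. ∎

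### A.2 Proof of Proposition 2

We need three lemmas. The first gives optimality conditions; part (a) is the usual Danskin argument. Let $Z$ be the set of maximizers in (2) at $\widehat\beta$.

**Lemma 2.**

*(a) If $\|\widehat\beta+tv\|_1\le\|\widehat\beta\|_1+tD$ for all small $t>0$, then some $z\in Z$ satisfies*

$$\langle r+bz,Xv\rangle\le\delta D\,\langle r+bz,z\rangle .$$

*(b) Every $z\in Z$ satisfies $\langle r+bz,z\rangle\le|r|_q+b$. If $b>0$, then also $\langle r+bz,z\rangle\ge|r|_q$, and*

$$z_i\ge\min\{1,\ r_i/|r|_q\}\qquad\text{whenever }r_i>0 .$$

*Proof.* (a) The function $F(r,b)=\max_{|z|_p\le1}|r+bz|_2^2$ is even and convex in $b$, hence nondecreasing for $b\ge0$. Therefore

$$F(r-tXv,\,b+t\delta D)\ge V_\delta(\widehat\beta+tv)\ge F(r,b).$$

If $z_t$ attains the maximum on the left, then

$$|r+bz_t+t(\delta Dz_t-Xv)|_2^2\ge F(r,b)\ge|r+bz_t|_2^2 .$$

Let $z$ be a limit point of $z_t$ as $t\downarrow0$. The first inequality shows that $z\in Z$. Expanding the left side, comparing it with the right side and dividing by $t$ gives the claim.

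(b) The upper bound follows from Hölder's inequality and $|z|_2\le1$.

Let $b>0$ and $u=r+bz$. Flipping the sign of $z_i$ cannot increase the objective, so $r_iz_i\ge0$ and $|u_i|\ge|r_i|$. For every $|z'|_p\le1$,

$$0\ge|r+bz'|_2^2-|u|_2^2\ge2b\langle u,z'-z\rangle .$$

Thus $\langle u,z\rangle=|u|_q\ge|r|_q$.

Now let $r_i>0$, so that $z_i\ge0$ and $u_i>0$. Equality in Hölder's inequality gives $z_i=1$ if $p=\infty$, and $z_i^{p-1}=u_i/|u|_q$ if $p<\infty$. In the latter case, if $z_i\le1$, then

$$z_i\ge z_i^{p-1}\ge\frac{r_i+bz_i}{|r|_q+b}.$$

This rearranges to $z_i\ge r_i/|r|_q$. ∎

**Lemma 3.** *Let $X$ be regular, and let $\beta^*$ be $k$-sparse with $\|\beta^*\|_1=R$. If $M\sqrt{k\tau}\le1/8$ and $E\le R/(8\sqrt k)$, then $b\ge\delta R/2$.*

*Proof.* If $\|\widehat\beta\|_1<R/2$, then $\|\widehat\Delta\|_1\le2R$, and (4) gives the contradiction

$$R/2<\|\widehat\Delta_S\|_1\le\sqrt k\,\|\widehat\Delta\|_2\le\sqrt k\,(E+2M\sqrt\tau R)\le3R/8. \qquad∎$$

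For the rest of this subsection, $\pi$ is chosen first and $c_0\le\pi$ is chosen last. The constants $c,C$ may depend on $\pi$, but not on $c_0$. Note that $\tau\le\rho\le c_0$, and that decreasing $c_0$ makes $L$, $\ell$ and $\alpha n/\log d$ as large as we wish.

**Lemma 4.** *Under the assumptions of Proposition 2, the noise (5) has the following properties with probability at least $1-\gamma$. The constant $C_\gamma$ depends only on $\gamma$.*

*(i) $Q\le C_\gamma w\pi^{-1/p}$, and $\varepsilon_i\ne w$ for at most $C_\gamma\pi n$ indices.*

*(ii) $|\varepsilon|_2\le C\sigma$ and $|\bar\varepsilon|\le Cw\sqrt{L/n}$.*

*(iii) Some $v$ satisfies $\|v\|_1=1$, $|Xv|_2\le2M/\sqrt m$ and $\langle\varepsilon,Xv\rangle\ge cw\sqrt{L\ell/n}$.*

*Proof.* Parts (i) and (ii) follow from Markov's inequality and the bounds

$$
\|\varepsilon_1\|_{L^q}\le3w\pi^{-1/p},\qquad \mathbb P(\varepsilon_1\ne w)\le2\pi,\qquad 
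\mathbb E\varepsilon_1^2\le\min\{\sigma^2,\ w^2(\pi^{-1}+L)\}.
$$

For (iii) we use Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4). It states that if $t_1,\dots,t_N$ have pairwise Euclidean distances at least $u$ and entries bounded by $M$, then a vector $\chi$ of independent random signs satisfies

$$\mathbb E\max_{j\le N}\chi^\top t_j\ge c\min\{u\sqrt{\log N},\ u^2/M\},$$

with $c$ absolute.

Let $O=\{i:\xi_i\ne0\}$. By (4), distinct columns satisfy $|X_j-X_k|_2\ge\sqrt2-2M\sqrt\tau\ge1$. The sum $\sum_{i\in O}(x_{ij}-x_{ik})^2$ therefore has mean at least $\alpha n$, and it is a sum of $n$ independent terms in $[0,4M^2]$. Chernoff's bound gives

$$
|O|\le2\alpha n,\qquad \sum_{i\in O}(x_{ij}-x_{ik})^2\ge\alpha n/2\quad\text{for all }j\ne k,
$$

except with probability $e^{-\alpha n/3}+d^2e^{-\alpha n/(32M^2)}\le\gamma/10$. Condition on such a set $O$. The variables $(\xi_i)_{i\in O}$ are then independent random signs.

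Fix $m$ disjoint groups of $\lfloor d/m\rfloor$ columns. Let $\mathcal V$ be the set of vectors $m^{-1}(e_{j_1}+\dots+e_{j_m})$ with one index from each group, and put

$$Y=\max_{v\in\mathcal V}\xi^\top Xv .$$

This is the average over the groups of $\max_j\xi^\top X_j$. Since $\ell\le\log d\le\alpha n$, the minoration gives

$$\mathbb E[Y\mid O]\ge c\sqrt{\alpha n\ell}.$$

For $v\in\mathcal V$, the entries of $Xv$ are bounded by $M$. The Efron–Stein inequality therefore gives $\operatorname{Var}(Y\mid O)\le2M^2|O|\le4M^2\alpha n$. By Chebyshev's inequality, $Y\ge c\sqrt{\alpha n\ell}$ except with probability $C/\ell\le\gamma/10$.

Let $v$ be a maximizer, chosen as a function of $\xi$. By (4) and $m\le1/\tau$, we have $|Xv|_2\le2M/\sqrt m$. The vector $\eta$ with entries $1-B_i/\pi$ is centered and independent of $v$, so $\mathbb E\langle\eta,Xv\rangle^2\le M^2/(\pi n)$. One more application of Chebyshev's inequality gives

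$$
\langle\varepsilon,Xv\rangle\ge\frac{w\alpha^{-1/q}Y}n-\frac{Cw}{\sqrt n}\ge\frac w{\sqrt n}\big(c\sqrt{L\ell}-C\big).
$$

Since $L\ell$ is large, (iii) follows. ∎

*Proof of Proposition 2.* Negating $y$ negates the minimizers, so we may assume $\beta_1^*\le-\sigma$. Work on the event of Lemma 4, which does not depend on $\delta$. Fix any radius and any minimizer. If $E>\sqrt\pi\,w/2$, both claimed bounds hold. We therefore assume

$$E\le\sqrt\pi\,w/2\le\sigma/8 .$$

**Step 1: The worst-case perturbation has positive mean.** Put $C'=C_\gamma+1$. By Lemma 4(i), $|r|_q\le C'w\pi^{-1/p}$. The fraction of indices with $r_i<w/2$ is at most $C_\gamma\pi+4E^2/w^2\le C'\pi$.

Suppose $b>0$ and $z\in Z$. Apply Lemma 2(b) where $r_i\ge w/2$, and Hölder's inequality on the remaining indices. This gives

$$
\bar z\ge(1-C'\pi)\frac{\pi^{1/p}}{2C'}-(C'\pi)^{1/q}=:\zeta .
$$

Because $p>2$, we have $1/q>1/p$. We can thus fix $\pi$, depending only on $p$ and $\gamma$, so that $\zeta>0$. From now on $|r|_q\le Cw$.

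**Step 2: The error controls the radius.** We claim that

$$
\delta R+b\le C(E+|\bar\varepsilon|). \tag{A.5}
$$

This is trivial for $\delta=0$, so let $\delta>0$. Since $s\tau\le\rho$ and $E\le\sigma/8\le R/(8\sqrt s)$, Lemma 3 gives $b\ge\delta R/2>0$. It remains to bound $b$. We use $Xe_1=\mathbf 1$ and $|\bar r|\le E+|\bar\varepsilon|$.

First suppose $\delta\le\zeta/4$. Lemma 2 with $v=e_1$ and $D=1$ gives

$$\bar r+\zeta b\le\delta(Cw+b)\le(2Cw/R+\delta)\,b .$$

Here $w/R\le L^{-a/2}$, so $2Cw/R\le\zeta/4$ when $c_0$ is small. Hence $\zeta b/2\le E+|\bar\varepsilon|$.

Now suppose $\delta>\zeta/4$. By (3),

$$b^2\le V_\delta(\widehat\beta)\le V_\delta(\beta^*)\le(|\varepsilon|_2+\delta R)^2 .$$

Thus $\|\widehat\beta\|_1\le R+C\sigma/\delta\le CR$, and (4) gives

$$|\widehat\Delta_1|\le\|\widehat\Delta\|_2\le E+C\sqrt\tau R\le\sigma/8+C\sigma\sqrt\rho<\sigma .$$

So $\widehat\beta_1<0$, and Lemma 2(a) applies with $v=e_1$ and $D=0$. It yields $\zeta b\le-\bar r\le E+|\bar\varepsilon|$. This proves (A.5).

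**Step 3: Small radii.** Since $L\le1/\tau\le n$, Lemma 4(ii) and (A.5) give $b\le Cw$. Apply Lemma 2 with the vector $v$ of Lemma 4(iii) and $D=1$. Writing $\varepsilon=(r+bz)+(X\widehat\Delta-bz)$, we get

$$
cw\sqrt{\frac{L\ell}n}\le\langle\varepsilon,Xv\rangle\le\delta(|r|_q+b)+(E+b)|Xv|_2
\le C\delta w+\frac{CE}{\sqrt m}+Cw\sqrt{\frac Ln}.
$$

Choose $c_1$ so that, for $\delta\le\delta_*$, the term $C\delta w$ is at most a quarter of the left side. Since $\ell$ is large, the last term is also at most a quarter of the left side. Hence $E\ge cw\sqrt{Lm\ell/n}$.

**Step 4: Large radii.** Lemma 4(ii) and $w\le R$ give $|\bar\varepsilon|\le C\delta_*R/\sqrt\ell$. Since $\ell$ is large, (A.5) implies $E\ge c\delta_*R$ for all $\delta\ge\delta_*$. ∎

### A.3 Proof of Corollary 1

Here and in Appendix B, we apply Proposition 2 with

$$m=\lfloor\min\{c_0d,1/\tau\}\rfloor .$$

If $d\ge n^2$ and $\tau$ is small, then $m=\lfloor1/\tau\rfloor\le\sqrt d$. Consequently

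$$
\ell\asymp\log d,\qquad m\ell\asymp n,\qquad \delta_*\asymp\sqrt{\tau L}. \tag{A.6}
$$

Fix $\alpha\le c_0$, independently of $n$, so small that $\delta_*\ge K\sqrt\tau$. The assumptions of Proposition 2 hold for all large $n$. It gives $E^2\ge c\sigma^2L^{-a}$ for all $\delta\le K\sqrt\tau$. Taking $\nu=\infty$ completes the proof. ∎

## B Error rates: Proofs

The constant $c_0$ is now fixed, and the constants in the hypotheses of the theorems are chosen after it.

### B.1 Proof of Theorem 1

In this proof, set

$$L_*=\min\{\rho^{-1/(2a+1)},\tau^{-\theta}\},\qquad \alpha_*=L_*^{-1/\theta}\in[\tau,1].$$

Then

$$\psi_{\rm slow}=\sigma^2\sqrt{\rho L_*}\le\sigma^2L_*^{-a},$$

with equality when $\alpha_*>\tau$. Since $\tau\le\rho$, taking $\rho$ small makes $L_*$ large and $\psi_{\rm slow}/\sigma^2$ small.

**Upper bound.** Apply Proposition 1 with $\alpha=\alpha_*$. We have $\sigma\delta R\le C\psi_{\rm slow}$ and $\delta^2R^2\le C\sigma^2\rho L_*\le C\psi_{\rm slow}$. Also $A_\alpha^2\le\psi_{\rm slow}$ in both cases of its definition.

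**Lower bound for small radii.** Take $\alpha=\alpha_*/c_0$, which lies in $[\tau/c_0,c_0]$. Then $L=c_0^\theta L_*$. Let $\delta_*$ be as in Proposition 2. If $\delta\le\delta_*$, choose $\beta^*=Re_1$. Proposition 2 and (A.6) give

$$E^2\ge c\sigma^2L^{-a}\ge c\psi_{\rm slow}.$$

**Lower bound for large radii.** Let $\delta>\delta_*$. By (A.6), $\sigma R\delta_*\asymp\psi_{\rm slow}$, and in particular $\delta_*\le1$. Put

$$k=\lceil R/(\sigma\delta_*)\rceil,\qquad h=R/\sqrt k .$$

Then $\sigma R\delta_*/2\le h^2\le\sigma R\delta_*$ and $k\tau\le C\sqrt{\rho/L_*}$. For small $\rho$, it follows that $k\le d$, $M\sqrt{k\tau}\le1/8$ and $h\le\sigma/8$.

Let $\beta^*$ have $k$ entries equal to $R/k$ and all others zero. Let $\varepsilon_i$ be uniform on $\{-\sigma,\sigma\}$. Since $L_*$ is large, (A.1) gives, with probability at least $1-\gamma$,

$$\|X^\top\varepsilon\|_\infty/n\le C\sigma\sqrt\tau\le\sigma\delta/4 .$$

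We show that $E\ge h/16$ on this event. We may assume $E\le h/8$. Then (4) and Lemma 3 give

$$|X\widehat\beta|_2\le2h\le\sigma/4,\qquad |r|_q\ge3\sigma/4,\qquad b\ge\delta R/2>0 .$$

Apply Lemma 2 with $v=-\widehat\beta$ and $D=-\|\widehat\beta\|_1$:

$$
\frac{3\sigma b}4\le\langle r+bz,X\widehat\beta\rangle
\le\langle\varepsilon,X\widehat\beta\rangle+(E+b)|X\widehat\beta|_2
\le\frac{\sigma b}4+2Eh+\frac{\sigma b}4 .
$$

Therefore $E\ge\sigma\delta R/(16h)\ge h/16$. Since $h^2\asymp\psi_{\rm slow}$, the proof is complete. ∎

### B.2 Proofs of Theorems 2 and 3

Let $L_*$ be given by (6), whose last entry equals $(d/(n\rho))^{1/a}$. If $d\ge n$, this entry is at least the first one, and then $\psi_{\rm fast}=\sigma^2\rho L_*$. Under the hypotheses of either theorem, $L_*$ is as large as we wish. Put $\alpha_*=L_*^{-1/\theta}\in[\tau,1]$.

**Upper bound.** Apply Proposition 1 with $\alpha=\alpha_*$. Since $\sigma^2s\le R^2$, the terms involving $\delta$ are at most $C\sigma^2\rho L_*$.

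If $\alpha_*=\tau$, then $A_\alpha^2=\sigma^2\tau\le\sigma^2\rho L_*$. Otherwise $L_*$ equals the first or the last entry of (6), so

$$L_*^{-a}=\rho L_*\qquad\text{or}\qquad L_*^{1-a}d/n=\rho L_* .$$

In either case $A_\alpha^2\le\sigma^2\rho L_*$. Thus $E^2\le C\sigma^2\rho L_*=CR^2L_*\log d/n$.

**Lower bound.** Apply Proposition 2 with $\alpha=\alpha_*/c_0\in[\tau/c_0,c_0]$, so that $L=c_0^\theta L_*$. With probability at least $1-\gamma$, for all radii and all minimizers,

$$
E^2\ge c\sigma^2\min\Big\{L^{-a},\ \ L^{1-a}\frac{m\ell}n,\ \ \rho L\frac{\ell}{\log d}\Big\}.
$$

Since $1\le L\le L_*$, definition (6) gives

$$L^{-a}\ge\rho L,\qquad L^{1-a}\min\{1,d/n\}\ge\rho L .$$

Our choice of $m$ gives $m/n\ge c\min\{1,d/n\}/\log d$. Therefore

$$
E^2\ge c\,\sigma^2\rho L_*\,\frac{\ell}{\log d}=c\,\frac{R^2L_*\,\ell}{n}.
$$

The bound $\ell\ge1$ proves Theorem 3. When $d\ge n^2$, (A.6) gives $\ell\ge c\log d$, which proves Theorem 2. ∎
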